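\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{xspace}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\renewcommand{\Pr}[1]{\mathrm{Pr}\left(#1\right)}
\newcommand{\domain}{\mathcal{D}}
\newcommand{\responses}{\mathcal{R}}
\newcommand{\normed}{\mathcal{B}}
\newcommand{\norm}[1]{\left\|#1\right\|_{\normed}}
\newcommand{\samplermech}{\textsc{Sample-Then-Respond}\xspace}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\ }

\title{A Counting Proof of Random Differential Privacy\\
under Sensitivity Sampling}
\author{Claude}
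\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box function can be privatised by measuring its sensitivity on $m$
random pairs of neighbouring databases and calibrating noise to the $k$th
smallest measurement. \citet{RA2017} proved that suitable $m,k$ yield
$(\epsilon,\delta,\gamma)$-random differential privacy, using Massart's
sharp form of the Dvoretzky--Kiefer--Wolfowitz inequality. We prove their
theorem in full by a count and one line of arithmetic, with no concentration
inequality and no distribution functions. The count is the classical rank
argument behind conformal prediction. It bounds the probability of privacy
below by $k/(m+1)$, which implies the original guarantee and is attained by
the Laplace mechanism.
\end{abstract}

\section{Introduction}

The standard mechanisms of differential privacy \citep{DMNS2006} must be
told how far their target function can move when one record changes. When no
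such bound is available, the sampler of \citet{RA2017} supplies a substitute:
an order statistic of the movements seen on simulated data. Their main result
(Theorem~15 there) states that this substitute secures random differential
privacy \citep{HRW2012}. Its proof approximates the distribution function of
the sensitivity uniformly, by the Dvoretzky--Kiefer--Wolfowitz (DKW)
inequality with the sharp constant of \citet{Massart1990}. It then conditions
on the approximation being accurate, and balances accuracy against the chance
of failure.

In this paper we observe that nothing has to be approximated. The pair of
databases being protected is drawn in the same way as the $m$ simulated pairs.
Its sensitivity is therefore one of $m+1$ i.i.d.\ values, and privacy holds
whenever it is among the $k$ smallest.

\myparagraph{Contributions.} We give:
\begin{enumerate*}[label=\roman*)]
\item A self-contained proof of the Rubinstein--Ald\`a theorem, with its
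hypotheses and constants unchanged, whose only probabilistic tools are
symmetry and linearity of expectation; and
\item As a by-product, the exact range of parameters $m,k,\gamma$ for which
the theorem's conclusion holds in general.
\end{enumerate*}

\myparagraph{Related Work.}
The rank argument that we use is not ours. That the $k$th smallest of $m$
observations bounds a fresh one with probability at least $k/(m+1)$ goes back
to the theory of tolerance limits \citep{Wilks1941}. It is the basis of
conformal prediction: see \citet[Proposition~4.1]{VGS2005} and
\citet[Lemma~1]{TBCR2019}. We prove it in full below. Our contribution is to
notice that this fact suffices for the privacy theorem, and that the theorem's
hypotheses reduce to it in one line. We know of no earlier proof of the theorem
by this route.

Within privacy, \citet[Section~6]{HRW2012} had already calibrated noise to an
empirical quantile by way of DKW, and \citet[Theorem~13]{DBB2020} also analyse
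sampled sensitivity through DKW. Symmetry appears in
\citet[Proposition~5.1]{HRW2012}, who permute the records of one database in
order to release sparse histograms. Here the symmetry is among whole pairs of
databases.

Closest in spirit are \citet[Lemma~III.4]{DPZRT2018} and
\citet[Proposition~3.2]{DFHPK2022}. They estimate the sensitivity of
optimisation problems by a sample maximum, and quote a sample size from
scenario optimisation \citep{CC2005}, which itself rests on symmetry. This
corresponds to $k=m$, and already gives effort linear in $1/\gamma$ at fixed
confidence. Those statements do not cover the other order statistics that the
theorem allows.

\section{Background}

A \emph{database} is an element of $\domain^n$, and two databases are
\emph{neighbours} if they differ in at most one record. The non-private target
is a map $f:\domain^n\to\normed$ into a normed space. Given a distribution $P$
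on $\domain$, a \emph{random neighbouring pair} is
\[
D=(X_1,\ldots,X_{n-1},X_n),\qquad D'=(X_1,\ldots,X_{n-1},X_{n+1}),
\]
where $X_1,\ldots,X_{n+1}$ are i.i.d.\ from $P$. We call
$\norm{f(D)-f(D')}$ the \emph{sensitivity} of the pair, and as usual take it
to be measurable. Logarithms are natural.

\begin{defn}[\citealp{HRW2012}]\label{def:rdp}
A randomised mechanism $M:\domain^n\to\responses$ has
\emph{$(\epsilon,\delta,\gamma)$-random differential privacy} (RDP) if, with
probability at least $1-\gamma$, a random neighbouring pair satisfies
\[
\Pr{M(D)\in R}\leq e^\epsilon\,\Pr{M(D')\in R}+\delta
\quad\text{for all measurable } R\subset\responses .
\]
The displayed probabilities refer to the noise of $M$, with the pair held
fixed.
\end{defn}

\section{Problem Statement}

We are given randomised mechanisms $M_\Delta:\normed\to\responses$ indexed by
a sensitivity parameter $\Delta\geq0$. Write $A_\Delta$ for the event that the
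random neighbouring pair $D,D'$ satisfies
\begin{equation}\label{eq:private}
\Pr{M_\Delta(f(D))\in R}\leq e^\epsilon\,\Pr{M_\Delta(f(D'))\in R}+\delta
\quad\text{for all measurable } R\subset\responses .
\end{equation}
Using only draws from $P$ and evaluations of $f$, we must choose a parameter
$\hat\Delta$, independent of $D,D'$, for which
\begin{equation}\label{eq:goal}
\Pr{A_{\hat\Delta}}\geq1-\gamma .
\end{equation}

\begin{rem}\label{rem:meaning}
The probability in~\eqref{eq:goal} is over both the pair and $\hat\Delta$.
This is exactly the inequality that \citet{RA2017} establish as
$(\epsilon,\delta,\gamma)$-RDP of their algorithm, and we use the term in
their sense. Appendix~\ref{app:meaning} shows that the theorem would be false
if $\hat\Delta$ were instead averaged out inside~\eqref{eq:private}.
\end{rem}

\section{Sensitivity-Induced Differential Privacy}

The theorem assumes a single property of the mechanisms.

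\begin{defn}[\citealp{RA2017}]\label{def:induced}
The family $M_\Delta$ is \emph{sensitivity-induced
$(\epsilon,\delta)$-differentially private} if~\eqref{eq:private} holds for
every $\Delta\geq0$ and all neighbours $D,D'$ with
$\norm{f(D)-f(D')}\leq\Delta$.
\end{defn}

\begin{ex}[Laplace mechanism]\label{ex:laplace}
For $\normed=\mathbb{R}$ and $\Delta>0$, let $M_\Delta(x)$ have density
proportional to $t\mapsto\exp(-\epsilon|t-x|/\Delta)$, and let $M_0(x)=x$.
By the triangle inequality, Definition~\ref{def:induced} holds with
$\delta=0$.
\end{ex}

\section{The Sensitivity Sampler}

Algorithm~\ref{algo:mechanism} combines the sampler and the response step of
\citet{RA2017} in one listing. We make no change to either.

\begin{algorithm}[ht]
\caption{\samplermech \citep{RA2017}}
\label{algo:mechanism}
\begin{algorithmic}
\STATE {\bfseries Input:} database $D$, mechanisms $M_\Delta$, target $f$,
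integers $1\leq k\leq m$, distribution $P$
\STATE Draw $m$ random neighbouring pairs, independently of each other and of
the data
\STATE Compute their sensitivities $G_1,\ldots,G_m$
\STATE Let $\hat\Delta$ be the $k$th smallest of $G_1,\ldots,G_m$, counted
with multiplicity
\STATE {\bfseries respond} $M_{\hat\Delta}(f(D))$
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We now state and prove Theorem~15 of \citet{RA2017}.

\begin{thm}\label{thm:main}
Let $f:\domain^n\to\normed$ be any target, $P$ any distribution on $\domain$,
and $M_\Delta$ sensitivity-induced $(\epsilon,\delta)$-differentially private,
where $\epsilon>0$ and $\delta\in[0,1]$. Let $\gamma\in(0,1)$ and
$0<\rho<\min\{\gamma,1/2\}$, and suppose that the integers $1\leq k\leq m$
satisfy
\begin{align}
m &\geq \frac{\log(1/\rho)}{2(\gamma-\rho)^2}\,, \label{eq:m}\\
k &\geq m\left(1-\gamma+\rho+\sqrt{\frac{\log(1/\rho)}{2m}}\right).
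\label{eq:k}
\end{align}
Then Algorithm~\ref{algo:mechanism} has $(\epsilon,\delta,\gamma)$-random
differential privacy: $\Pr{A_{\hat\Delta}}\geq1-\gamma$.
\end{thm}

\begin{proof}
Let $G_0=\norm{f(D)-f(D')}$, so that $G_0,G_1,\ldots,G_m$ are i.i.d. Call an
index $i\in\{0,\ldots,m\}$ \emph{low} if fewer than $k$ of these values are
strictly below $G_i$. The first $k$ indices in increasing order of value are
low, however ties are broken. By symmetry each index is low with the same
probability $p$, so the expected number of low indices is $(m+1)p\geq k$.

If $0$ is low then $G_0\leq\hat\Delta$, since otherwise the $k$ smallest of
$G_1,\ldots,G_m$ would all be strictly below $G_0$. In that case
$A_{\hat\Delta}$ occurs, by Definition~\ref{def:induced}. Hence
\begin{equation}\label{eq:rank}
\Pr{A_{\hat\Delta}}\;\geq\;p\;\geq\;\frac{k}{m+1}\,.
\end{equation}

Now put $\beta=\gamma-\rho>0$. Since $\log(1/\rho)>\log 2>1/2$, applying in
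turn \eqref{eq:k}, \eqref{eq:m} and $(1-2\beta)^2\geq0$ gives
\[
k-m(1-\beta)\;\geq\;\frac{\sqrt m}{2}\;\geq\;\frac1{4\beta}\;\geq\;1-\beta .
\]
Therefore $k/(m+1)\geq1-\beta>1-\gamma$.
\end{proof}

The proof allows ties and atoms, and it delivers the slightly better bound
$1-\gamma+\rho$. It does not depend on anything in the rest of the paper.

\myparagraph{Optimising the Parameters.}
Inequality~\eqref{eq:rank} was obtained without~\eqref{eq:m}
or~\eqref{eq:k}, so it holds for all $1\leq k\leq m$. The next result, proved
in Appendix~\ref{app:sharp}, shows that it cannot be improved.

\begin{prop}\label{prop:sharp}
Let $n=1$, let $P$ be uniform on $[0,1]$, let $f(x)=x$, and use the Laplace
mechanism with $\delta=0$. Then $\Pr{A_{\hat\Delta}}=k/(m+1)$ for all
$1\leq k\leq m$.
\end{prop}

Thus~\eqref{eq:goal} holds for all targets, distributions and
sensitivity-induced mechanisms if and only if $k\geq(m+1)(1-\gamma)$.
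Table~\ref{tab:points} solves this inequality, subject to $k\leq m$, for the
three budgets that \citet{RA2017} treat by optimising $\rho$ with the
Lambert-$W$ function. Condition~\eqref{eq:m} forces
$m>\log(1/\gamma)/(2\gamma^2)$, which exceeds $599$ at $\gamma=0.05$, whereas
$m=19$ suffices for~\eqref{eq:goal}.

\begin{table}[ht]
\centering
\caption{Optimal operating points for the guarantee~\eqref{eq:goal}.}
\label{tab:points}
\smallskip
\begin{tabular}{ccccc}
\hline
Given & Minimise & $\gamma$ & $m$ & $k$\\
\hline
$\gamma$ & $m$ & given & $\lceil1/\gamma\rceil-1$ & $m$\\
$m,\gamma$ & $k$ & given, $\geq1/(m+1)$ & given &
$\lceil(m+1)(1-\gamma)\rceil$\\
$m$ & $\gamma$ & $1/(m+1)$ & given & $m$\\
\hline
\end{tabular}
\end{table}

\begin{rem}\label{rem:conditional}
Larger samples still have a use. The original proof passes through a fact that
is not part of the theorem: under~\eqref{eq:m} and~\eqref{eq:k}, with
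probability at least $1-\rho$ the sampler returns a value $\hat\Delta$ for
which the fixed mechanism $M_{\hat\Delta}\circ f$ is
$(\epsilon,\delta,\gamma-\rho)$-RDP. We make no such claim for
Table~\ref{tab:points}. Appendix~\ref{app:conditional} recalls why this fact,
too, can be had without DKW.
\end{rem}

\section{Conclusion}

The privacy of the sensitivity sampler follows from the symmetry between the
protected pair of databases and the simulated pairs. Counting ranks replaces
the empirical process theory of the original proof, recovers the theorem with
its constants, and identifies $k/(m+1)$ as the exact worst-case probability of
privacy.

\appendix

\section{Counterexample for Remark~\ref{rem:meaning}}
\label{app:meaning}

Take $n=1$, $P$ uniform on $\{0,1\}$, $f(x)=x$, and the mechanism of
Example~\ref{ex:laplace}. For any $m,k$ we have
$\Pr{\hat\Delta=0}\geq2^{-m}$. Once $\hat\Delta$ is averaged out, the response
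to input $x$ therefore has an atom at $x$, and it has none at $1-x$. The set
$R=\{f(D)\}$ then violates the inequality of Definition~\ref{def:rdp} with
$\delta=0$ whenever $D\neq D'$, which has probability $1/2$. So the averaged
mechanism is not $(\epsilon,0,\gamma)$-RDP for any $\gamma<1/2$.

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

The sensitivities $G_0,\ldots,G_m$ have a continuous distribution, so almost
surely they are positive and distinct. Fix $\Delta>0$ and $x\neq x'$, and let
$R$ be the half-line that starts at $x$ and points away from $x'$. Then
\[
\Pr{M_\Delta(x)\in R}=\tfrac12,\qquad
\Pr{M_\Delta(x')\in R}=\tfrac12\,e^{-\epsilon|x-x'|/\Delta},
\]
so~\eqref{eq:private} with $\delta=0$ fails when $|x-x'|>\Delta$. Otherwise it
holds, by Example~\ref{ex:laplace}. Up to a null set, $A_{\hat\Delta}$ is thus
the event $G_0\leq\hat\Delta$, that is, the event that $G_0$ has rank at most
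$k$ among $G_0,\ldots,G_m$. By symmetry this rank is uniform on
$\{1,\ldots,m+1\}$. \qed

\section{Proof of the Fact in Remark~\ref{rem:conditional}}
\label{app:conditional}

We follow the argument of \citet[Proposition~2a]{Vovk2012}. It uses the
inequality of \citet{Hoeffding1963}: if $S$ is binomial with parameters
$m,\pi$, then $\Pr{S\geq m\pi+t}\leq\exp(-2t^2/m)$ for all $t\geq0$.

Put $\beta=\gamma-\rho$ and let $q$ be the least number with
$\Pr{G_0\leq q}\geq1-\beta$. Then $\pi=\Pr{G_0<q}\leq1-\beta$. The event
$\hat\Delta<q$ requires at least $k$ of $G_1,\ldots,G_m$ to be strictly below
$q$. By~\eqref{eq:k} we have $k\geq m\pi+\sqrt{m\log(1/\rho)/2}$, so this
event has probability at most $\rho$. Finally, for each fixed $\Delta\geq q$,
Definition~\ref{def:induced} gives
$\Pr{A_\Delta}\geq\Pr{G_0\leq q}\geq1-\beta$. \qed

\end{document}
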